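# A Short Proof of Pareto Optimality When Combining Two Solutions of the Two-Criteria Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Afraimovich and Emelin gave a quadratic algorithm for combining two feasible solutions of the two-criteria three-index axial assignment problem. Their main theorem says that every output is Pareto optimal among the solutions made of triples of the two given ones. This paper presents a short self-contained proof of that theorem for arbitrary real costs and arbitrary tie-breaking. The ratios sorted by the algorithm serve as weights in a linear convolution of the criteria, and each output is seen to minimize such a convolution by checking one sign per connected component.

*Keywords:* axial assignment problem, combining solutions, Pareto optimality, linear convolution of criteria

## 1. INTRODUCTION

The three-index axial assignment problem is NP-hard already with one criterion [1]. One way to improve heuristic solutions is to combine them, that is, to optimize over the assignments that use only their triples. Afraimovich and Emelin solved this problem in linear time for two solutions and one criterion [2] and studied convolutions of several criteria in [3]. Related constructions in evolutionary computation are optimal recombination [4] and partition crossover [5].

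For two solutions and two criteria, they proposed an algorithm and proved that its outputs are Pareto optimal in the combination problem [6, Theorem 2]. That proof, the only one known to us, takes a decomposition into connected components from [2]. It then reduces to Pareto optimal competitors, excludes some components by an exchange argument, and locates a competitor relative to a family of straight lines by two inductions (Propositions 2–5 and Theorem 1 of [6]).

Below, the decomposition is proved in a few lines, and everything after it is replaced by one sign check. No outside result is used. The ideas themselves are known. The algorithm and the decomposition belong to [2, 6]. Certifying Pareto optimality by a convolution with positive weights is classical [7], and comparing ratios with a threshold goes back to Dantzig's knapsack rule [8]. Convolutions over independent choices are minimized term by term in [9, 10]. Our contribution is only to show that these ideas give a direct proof of the theorem of [6].

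Section 2 states the problem. Section 3 recalls the algorithm and contains the proof, and Section 4 concludes.

## 2. PROBLEM STATEMENT

Take three pairwise disjoint sets $I,J,K$ of size $n$ and put $V=I\cup J\cup K$. Each triple $(i,j,k)\in I\times J\times K$ has two real costs $c_{ijk}$ and $d_{ijk}$. We regard a triple as a three-element subset of $V$. For a set $T$ of triples, $c(T)$ and $d(T)$ denote its total costs.

For a matrix $x\in\{0,1\}^{I\times J\times K}$, the *triples of* $x$ are the elements of
$$W(x)=\{(i,j,k)\mid x_{ijk}=1\}.$$
The axial assignment constraints require each index to occur in exactly one triple of $x$. In other words,
$$W(x)\ \text{is a partition of }V. \tag{1}$$
The two criteria are
$$C(x)=c(W(x))\to\min,\qquad D(x)=d(W(x))\to\min. \tag{2}$$

Fix $x^1$ and $x^2$ satisfying (1); they may have triples in common. The *combination problem* $Z_2(W(x^1,x^2))$ consists of (1), (2), and the constraint
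$$W(x)\subseteq W(x^1,x^2):=W(x^1)\cup W(x^2). \tag{3}$$
From now on, *feasible* means satisfying (1) and (3). A solution $x'$ *dominates* $x$ if $C(x')\leqslant C(x)$ and $D(x')\leqslant D(x)$, with at least one inequality strict. A feasible solution is *Pareto optimal* if no feasible solution dominates it.

## 3. PARETO OPTIMALITY OF THE CONSTRUCTED SOLUTIONS

We restate the algorithm of [6] in this notation, keeping the numbering of its steps.

**Algorithm 1** (Afraimovich and Emelin [6]).

*Step 1.* Form the graph $G$ on $V$ in which two indices are adjacent if they lie in a common triple of $W(x^1,x^2)$.

*Step 2.* Let $V_1,\dots,V_q$ be its connected components.

*Step 3.* For $p\in\{1,2\}$ and $l=\overline{1,q}$, let $D_l^p$ be the set of triples of $x^p$ contained in $V_l$.

*Step 4.* For each $l$, choose $p_l\in\{1,2\}$ for which the pair $(c(D_l^{p_l}),d(D_l^{p_l}))$ is lexicographically smallest. Put $\bar p_l=3-p_l$.

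*Step 5.* Output the solution $x^{*0}$ with $W(x^{*0})=\bigcup_l D_l^{p_l}$.

*Step 6.* Put
$$a_l=c(D_l^{\bar p_l})-c(D_l^{p_l}),\qquad b_l=d(D_l^{p_l})-d(D_l^{\bar p_l}),\qquad L=\{l\mid a_l>0,\ b_l>0\}.$$

*Step 7.* For $l\in L$, put $tg(l)=b_l/a_l$. List $L$ as $l_1,\dots,l_{|L|}$ so that $tg(l_1)\geqslant\dots\geqslant tg(l_{|L|})$.

*Step 8.* For $s=\overline{1,|L|}$, output the solution $x^{*s}$ obtained from $x^{*0}$ by replacing $D_l^{p_l}$ with $D_l^{\bar p_l}$ for all $l\in\{l_1,\dots,l_s\}$.

Ties at Steps 4 and 7 are broken arbitrarily. The wording of Step 7 in [6] calls the order ascending, but the inequalities, example, and proofs there all use the order given above.

**Example 1.** In Example 1 of [6], there are three components, with $(a_l,b_l)=(3,1),(1,1),(2,4)$. The sorted ratios are $2,\,1,\,1/3$, and the outputs have criteria values $(0,6)$, $(2,2)$, $(3,1)$, $(6,0)$. The last three minimize $2C+D$, $C+D$, and $\frac13C+D$, respectively, and the first also minimizes $2C+D$. The proof below shows that the ratios always play this role.

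We begin with the decomposition (see [2] and [6, Proposition 3]).

**Proposition 1.** *A solution $x$ is feasible if and only if $W(x)=D_1^{r_1}\cup\dots\cup D_q^{r_q}$ for some $r_1,\dots,r_q\in\{1,2\}$.*

**Proof.** Every triple of $W(x^1,x^2)$ lies within one component, so each of $D_l^1$ and $D_l^2$ partitions $V_l$. Hence all the unions above are feasible.

Conversely, let $x$ be feasible, and let $U$ be the set of indices covered by $W(x)\cap W(x^1)$. Then $U$ is a union of triples of $x^1$. Its complement is covered by the remaining triples of $x$, so it is a union of triples of $x^2$. Since the triples of one solution are disjoint, no triple of $x^1$ or $x^2$ meets both $U$ and $V\setminus U$. Thus each $V_l$ lies in $U$ or in $V\setminus U$. In the first case $x$ partitions $V_l$ into triples of $x^1$, which must be all of $D_l^1$. In the second case it likewise uses $D_l^2$. ∎

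**Theorem 1** (Theorem 2 of [6]). *For any real costs and any $x^1,x^2$ satisfying (1), all outputs $x^{*0},\dots,x^{*|L|}$ of Algorithm 1 are Pareto optimal in the problem $Z_2(W(x^1,x^2))$.*

**Proof.** Fix $s\in\{0,\dots,|L|\}$ and choose $\lambda>0$ such that
$$tg(l_t)\geqslant\lambda\ \text{ for } t\leqslant s,\qquad tg(l_t)\leqslant\lambda\ \text{ for } t>s. \tag{4}$$
One can take $\lambda=tg(l_s)$ if $s\geqslant1$, and any sufficiently large $\lambda$ if $s=0$. Replacing $D_l^{p_l}$ with $D_l^{\bar p_l}$ changes the convolution $\lambda C+D$ by
$$\delta_l=\lambda a_l-b_l .$$

- If $l\in L$, then $\delta_l=a_l(\lambda-tg(l))$. By (4), $\delta_l\leqslant0$ for $l\in\{l_1,\dots,l_s\}$, and $\delta_l\geqslant0$ for the other $l\in L$.
- If $l\notin L$, then $a_l\geqslant0$ by Step 4. Also $b_l\leqslant0$, by Step 4 when $a_l=0$ and by the definition of $L$ when $a_l>0$. Hence $\delta_l\geqslant0$.

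So, in every component, $x^{*s}$ uses an option of least cost $\lambda c+d$ among $D_l^1$ and $D_l^2$. By Proposition 1, $x^{*s}$ is feasible and minimizes $\lambda C+D$ over all feasible solutions. Since $\lambda>0$, a feasible solution dominating $x^{*s}$ would have a strictly smaller value of $\lambda C+D$, which is impossible. ∎

In particular, no Pareto optimal solution dominates an output, which is Theorem 1 of [6]. The same argument also gives a converse.

**Corollary 1.** *For every $\lambda>0$, some output of Algorithm 1 minimizes $\lambda C+D$ over the feasible solutions.*

**Proof.** Let $s$ be the number of $l\in L$ with $tg(l)>\lambda$. Then (4) holds, and the preceding proof applies. ∎

The algorithm need not find the whole Pareto set [6, Proposition 6]. In Example 1, the only feasible points with $C\leqslant1$ are $(0,6)$ and $(1,5)$, so $(1,5)$ is Pareto optimal but is not an output.

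For completeness, we also verify the running time.

**Theorem 2** (Theorem 3 of [6]). *If $x^1$ and $x^2$ are given as lists of triples with their costs, Algorithm 1 takes $O(n^2)$ operations, counting arithmetic operations and comparisons at unit cost.*

**Proof.** The graph $G$ has $3n$ vertices and at most $6n$ edges, so Steps 1–6 take $O(n)$ operations. Since $|L|\leqslant q\leqslant n$, Step 7 takes $O(n\log n)$ operations, and Step 8 writes at most $n$ lists of $n$ triples. ∎

## 4. CONCLUSIONS

Combining two solutions of the two-criteria axial assignment problem amounts to one independent binary choice per connected component. Each output of the Afraimovich–Emelin algorithm makes all these choices optimally for a single convolution $\lambda C+D$ with $\lambda>0$, and is therefore Pareto optimal in the combination problem. Conversely, every such convolution is minimized by some output.
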